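# Optimal estimation of a density from many small samples with unknown locations and scales

Claude

*Autonomous unpublished manuscript*

**Abstract** Suppose that $N$ samples of size $l$ share one error density, while each sample has its own unknown location and scale. We determine the minimax $L_1$-error for estimating this density, up to constant factors and simultaneously for all $N\ge1$ and $l\ge5$. For densities with exponential tails and smoothness $r>1$ it is
$$(Nl)^{-r/(2r+1)}+\Big(l\log\big(1+\sqrt{\Lambda/l}\big)\Big)^{-r},\qquad \Lambda=\log\big(2+Nl^{1/2-r}\big).$$
Hence the $2N$ nuisance parameters do not affect the rate if and only if $N=O(l^{r-1/2})$, and for fixed $l$ the optimal rate is $(\log\log N)^{-r}$. The proof yields a sharp stability theorem for Kolmogorov's problem of reconstructing the type of a distribution. We also obtain the minimax rate when the density depends on a covariate.

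**Keywords** Conditional density estimation · Incidental parameters · $L_1$-error · Minimax rate of convergence

## 1 Introduction

A light-tailed density of smoothness $r$ can be estimated from $n$ independent observations with an $L_1$-error of order $n^{-r/(2r+1)}$ (cf., e.g., Devroye and Lugosi 2001). When experiments are expensive, one often has many small samples instead of a large one. Bott and Kohler (2017) proposed to pool such samples by a conditional kernel density estimate, and proved consistency and rates of convergence.

Their work was motivated by fatigue data on 26 materials, with about 12 observations per material. The observations have the form $\mu+\sigma\delta$, where $\mu$ and $\sigma$ change with the experimental conditions, and the density of $\delta$ is wanted. They standardize the data by estimates of $\mu$ and $\sigma$ and treat the result as data with measurement errors. Their theory requires these errors to vanish faster than the bandwidth.

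In this paper we ask what can be learned when the locations and scales are really unknown. We observe
$$Y_{i,j}=\mu_i+\sigma_i\,\delta_{i,j}\qquad(i=1,\dots,N;\ j=1,\dots,l),\tag{1}$$
where $\mu_i\in\mathbb R$ and $\sigma_i>0$ are arbitrary and the $\delta_{i,j}$ are independent with a common density $f$. Residuals then have errors of order $l^{-1/2}$, however large $N$ is. With such errors, the bound in Theorem 4 of Bott and Kohler (2017) is never of smaller order than $l^{-r/(2r+2)}$.

Model (1) is a nonparametric version of the problem of Neyman and Scott (1948). The question whether the law of a studentized sample determines $f$ goes back to Kolmogorov. Uniqueness theorems were proven by Zinger (1956) and Prokhorov (1965) for $l\ge6$; see also Zinger and Kagan (1977). Stability bounds are given in Zinger (1981), in the Lévy distance, and for unknown location only in Kagan and Klebanov (1981). Hart and Cañette (2011) proposed minimum distance estimates for a random effects version of (1).

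Rates of convergence are known in several neighboring problems. Efromovich (2005) estimates an error density when location and scale are smooth functions of a covariate. Deconvolution from repeated measurements with a common scale is based on Kotlarski (1967); see Li and Vuong (1998) and Capitao-Miniconi et al. (2024). Bonhomme et al. (2024) remove the bias caused by incidental parameters to any fixed order in parametric likelihood models. The resolution $\sqrt{l\log N}$, which appears in one of our regimes, also occurs in Vinayak et al. (2019), who estimate the mixing distribution of binomial samples; for smooth mixing densities see Lee and Kennedy (2026). There the law of a sample given its parameter is known, whereas here it is the unknown object. To our knowledge, minimax rates for smooth densities in (1) have not been determined.

We derive these rates in the whole $(N,l)$-plane. For $l$ at least of order $\log N$ they are attained by an explicit kernel estimate, in which the estimated location and scale are replaced by a signed random weight on all locations and scales. For smaller $l$ we use a minimum distance estimate, together with a stability theorem that is sharp in both the accuracy and the sample size.

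We use the following notation. $\|\cdot\|_1$ is the $L_1$-norm, and $a\asymp b$ means $cb\le a\le Cb$. The positive constants $c,C$ may change from line to line. They depend on the parameters of the class of densities, but never on $N$ or $l$. A function of $(y_1,\dots,y_l)$ is called *invariant* if it does not change when every $y_j$ is replaced by $\mu+\sigma y_j$ with $\sigma>0$. Equivalently, it is a function of the *configuration* $((y_j-y_1)/|y_2-y_1|)_{j\le l}$.

Section 2 contains the main results, Sect. 3 discusses the fatigue model, and the proofs are given in Sect. 4.

## 2 Main results

Let $r=q+\beta$ with an integer $q\ge0$ and $\beta\in(0,1]$, and let $\gamma\in(0,1]$ and $M>0$. Let $\mathcal F$ be the set of all densities $f$ on $\mathbb R$ which satisfy

(A1) $f$ has mean zero and variance one,

(A2) $|f^{(j)}(y)|\le Me^{-\gamma|y|}$ for all $y$ and $j=0,\dots,q$,

(A3) $|f^{(q)}(y)-f^{(q)}(z)|\le M(e^{-\gamma|y|}+e^{-\gamma|z|})|y-z|^\beta$ for all $y,z$.

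We always assume that $M\ge M_0$ for a sufficiently large $M_0=M_0(r)$. The minimax risk in model (1) is
$$\mathcal R(N,l)=\inf_{\hat f}\ \sup_{f\in\mathcal F}\ \sup_{(\mu_i,\sigma_i)_{i\le N}}\mathbf E\|\hat f-f\|_1 ,$$
where randomized estimates are allowed. Set
$$r_*=\max\{r-\tfrac12,0\},\quad N_*=Nl^{-r_*},\quad \Lambda=\log(2+N_*),\quad \tau(l,\lambda)=l\log\big(1+\sqrt{\lambda/l}\big),$$
$$\psi(N,l)=(Nl)^{-r/(2r+1)}+\tau(l,\Lambda)^{-r}.$$

**Theorem 1** *Let $r>1$ or $0<r\le1/2$. Then for all $N\ge1$ and all $l\ge5$*
$$c\,\psi(N,l)\le\mathcal R(N,l)\le C\,\psi(N,l).$$
*For $1/2<r\le1$ the upper bound remains valid, and the lower bound holds with $\log(2+N)$ in place of $\Lambda$.*

**Corollary 1** *Let $r>1$ and $l\ge5$.*

(i) *The rate $(Nl)^{-r/(2r+1)}$, which is optimal for known $\mu_i$ and $\sigma_i$, is attainable if and only if $N=O(l^{r-1/2})$.*

(ii) *If $l^a\le N\le e^l$ for some fixed $a>r-1/2$, then $\mathcal R(N,l)\asymp(l\log N)^{-r/2}$.*

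(iii) *If $N\ge e^l$, then $\mathcal R(N,l)\asymp\big(l\log(2l^{-1}\log N)\big)^{-r}$.*

*Proof* Use Theorem 1, the identity $(Nl)^{1/(2r+1)}=\sqrt l\,N_*^{1/(2r+1)}$, and the inequality $\tau(l,\lambda)\le\sqrt{l\lambda}$, which is sharp up to a constant for $\lambda\le Cl$. In (ii) and (iii) we have $\Lambda\asymp\log N$. □

*Remark 1* For $1/2<r\le1$ the two bounds have the same order if $N\le l^{r-1/2}$, and also in cases (ii) and (iii). In the remaining window they differ by at most a logarithmic factor, which we have not removed.

*Remark 2* For $l\le3$ there is no consistent estimate. Let $\varphi$ be the standard normal density, $b=\pm\sqrt{3/2}$ and $p_b(y)=\frac25(y+b)^2\varphi(y)$. The two standardized densities belong to $\mathcal F$, and they differ because their zeros lie on opposite sides of the mean. Let $e_1,e_2,e_3$ be a centered sample and $\rho^2=\sum e_j^2$. Its density is proportional to
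$$e^{-\rho^2/2}\,\mathbf E\big(\xi^3-\tfrac12\rho^2\xi+e_1e_2e_3\big)^2,\qquad \xi\sim\mathcal N(b,1/3).$$
The part which is odd in $b$ equals $b\,e_1e_2e_3(5-\rho^2)e^{-\rho^2/2}$. Since $\int_0^\infty\rho^4(5-\rho^2)e^{-\rho^2/2}d\rho=0$, both configurations have the same law. By the Hunt–Stein theorem no test separates the two densities uniformly in $(\mu_i,\sigma_i)$. We do not settle the case $l=4$.

Next we define the two estimates which attain the upper bound.

*The minimum distance estimate.* Let $P_f$ be the law of the configuration of $l$ observations from $f$. Fix $0<\kappa\le\min\{r,1\}/4$ and a smallest $N^{-\kappa}$-net $\mathcal G\subset\mathcal F$ of $\mathcal F$ in $L_1$. Let $\mathcal A$ consist of the sets $\{dP_g>dP_{g'}\}$ with $g,g'\in\mathcal G$, and let $\hat P$ be the empirical measure of the $N$ configurations. As in Yatracos (1985), choose
$$\hat f=\arg\min_{g\in\mathcal G}\ \max_{A\in\mathcal A}|P_g(A)-\hat P(A)|.\tag{2}$$

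*The kernel estimate.* Let $L:\mathbb R^2\to\mathbb R$ have a smooth Fourier transform which equals one near the origin and vanishes outside the unit disc. Set $L_T(\theta)=T^2L(T\theta)$ for $T\ge1$, and $k=\lfloor l/5\rfloor$. Each sample is treated as follows.

1. From $k$ pairs $(Y,Y')$ compute the averages $\hat\mu$ of $Y$ and $\hat\sigma^2$ of $(Y-Y')^2/2$. Replace each remaining observation $Y$ by $Z=(Y-\hat\mu)/\hat\sigma$.
2. From $k$ further pairs $(Z,Z')$ form vectors $V_j=(Z,(Z-Z')^2/2)$. Draw a Poisson variable $J$ with mean $k/2$. If $J\le k$, set
$$W=\prod_{j=1}^J\Big(1-\frac2k\,V_j\cdot\nabla\Big)L_T .$$
3. With $k$ further observations $Z_1,\dots,Z_k$ set
$$\hat g(x)=\frac1k\sum_{j=1}^k\int_{1/4}^4W\big(Z_j-x\sqrt{v'},v'\big)\sqrt{v'}\,dv' .$$

Write $\|g\|_*^2=\int(1+x^2)g(x)^2dx$. Put $\tilde g=\hat g$ if $J\le k$ and $\|\hat g\|_*\le e^{c_1k}$, and $\tilde g=0$ otherwise, where $c_1>0$ is a small constant. The estimate is
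$$\hat f=\frac1N\sum_{i=1}^N\tilde g_i .\tag{3}$$
The random product in the second step is the Poisson estimator of an exponential, known from Monte Carlo methods (cf. Beskos et al. 2006).

The analysis of (2) rests on the following result. Let $\Delta_l(f,g)$ be the $L_1$-distance between $P_f$ and $P_g$.

**Theorem 2** *Let $r>0$. There is a constant $C_1\ge3$ such that for all $l\ge5$ and $\lambda\ge C_1l$*
$$\sup\big\{\|f-g\|_1:\ f,g\in\mathcal F,\ \Delta_l(f,g)\le e^{-\lambda}\big\}\asymp\big(l\log(\lambda/l)\big)^{-r}.$$

Finally we let the density depend on a covariate. Let $X,X_1,\dots,X_N$ be independent and identically distributed in $[0,1]^d$. Given the covariates, the $\delta_{i,j}$ in (1) are independent with densities $f(\cdot,X_i)$. The parameters $\mu_i,\sigma_i$ may depend on $i$ and $X_i$ in any way. For some $\alpha\in(0,1]$ we impose the smoothness condition of Bott and Kohler (2017):

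(A4) $f(\cdot,x)\in\mathcal F$ and $\|f(\cdot,x)-f(\cdot,x')\|_1\le M\|x-x'\|^\alpha$ for all $x,x'$.

**Theorem 3** *Let $r>1$ or $0<r\le1/2$. Then for all $N\ge1$ and $l\ge5$*
$$\inf_{\hat f}\ \sup\ \mathbf E\iint|\hat f(y,x)-f(y,x)|\,dy\,P_X(dx)\asymp\min_{1\le n\le N}\Big\{\psi(n,l)+\Big(\frac nN\Big)^{\alpha/d}\Big\},$$
*where the supremum is over all $f$ satisfying (A4), all $P_X$, and all locations and scales. The upper bound holds for every $r>0$.*

*Remark 3* Let $\epsilon=(Nl)^{-\alpha r/((2\alpha+d)r+\alpha)}$. This is the rate in Corollary 2(i) of Bott and Kohler (2017), where the $\delta_{i,j}$ themselves are observed. If $\epsilon\ge\max\{N^{-\alpha/d},l^{-r/2}\}$, the choice $n=\lceil N\epsilon^{d/\alpha}\rceil$ shows that it is still attained. For $l<\log(2+N)$, on the other hand, the proof shows that the rate is $\psi(N,l)$, which depends on neither $d$ nor $\alpha$.

## 3 Application to the fatigue model

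Model (1) describes fatigue experiments in which $l$ specimens are tested under each of $N$ combinations of material and strain amplitude, and in which no model for $\mu$ and $\sigma$ is assumed. Let $r>1$ and let $n=Nl$ be the total number of specimens. By Corollary 1, the error density can be estimated at the same rate as from one sample of size $n$ exactly when $l$ is at least of order $n^{2/(2r+1)}$.

If $l$ stays fixed, a guaranteed accuracy $\epsilon$ requires a number of samples which is doubly exponential in $\epsilon^{-1/r}$. Polynomial rates for small $l$ therefore need further assumptions, such as the models for $\mu$ and $\sigma$ used by Bott and Kohler (2017). These are worst-case statements. Our estimates use the parameters of $\mathcal F$, and we have not studied them numerically.

## 4 Proofs

Uniformly in $\mathcal F$, the densities are bounded and $\mathbf Ee^{\gamma|\delta|/2}\le C$. If $\delta,\delta'$ are independent with densities in $\mathcal F$, the Paley–Zygmund inequality gives $\mathbf P\{|\delta-\delta'|\ge1\}\ge c$. By concavity, $\tau(l,a\lambda)\le\sqrt a\,\tau(l,\lambda)$ for $a\ge1$. In particular $c\,\psi(N,l)\le\psi(2N,l)\le\psi(N,l)$.

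### 4.1 Proof of the upper bound in Theorem 1

We prove a stronger statement, which is needed for Theorem 3. It uses the upper bound of Theorem 2, which is proven independently in Sect. 4.3.

**Proposition 1** *Let $r>0$ and $0<\kappa\le\min\{r,1\}/4$. There is a density-valued estimate with the following property. Assume that the errors of sample $i$ have a density $f_i\in\mathcal F$, where $\|f_i-f\|_1\le\eta$ for some $f\in\mathcal F$ and all $i$. If $l\ge\log(2+N)$ or $\eta\le N^{-\kappa}$, then*
$$\mathbf E\|\hat f-f\|_1\le C(\psi(N,l)+\eta).$$

*Proof* Let $C_2>1$ be a sufficiently large constant.

**Case 1: $\log(2+N)\ge C_2l$.** Here $\eta\le N^{-\kappa}$, and we use (2). Truncation and piecewise constant approximation show that $\mathcal F$ has $\epsilon$-nets of log-cardinality at most $C\epsilon^{-2/\min\{r,1\}}$. Thus $\log|\mathcal A|\le C\sqrt N$.

Let $\bar P=N^{-1}\sum P_{f_i}$. The basic inequality for minimum distance estimates (Devroye and Lugosi 2001, Theorem 6.3) states that
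$$\|P_{\hat f}-\bar P\|_1\le3\min_{g\in\mathcal G}\|P_g-\bar P\|_1+4\max_{A\in\mathcal A}|\hat P(A)-\bar P(A)|.$$
By Hoeffding's inequality the maximum is at most $CN^{-1/4}$ with probability at least $1-1/N$. Since $\Delta_l(g,g')\le l\|g-g'\|_1$, we get on this event
$$\Delta_l(\hat f,f)\le ClN^{-\kappa}\le N^{-\kappa/2}.$$
Theorem 2 with $\lambda=(\kappa/2)\log N$ bounds the risk by $C(l\log(\lambda/l))^{-r}+2/N\le C\tau(l,\Lambda)^{-r}$.

**Case 2: $\log(2+N)<C_2l$.** We use (3) with $1\le T\le c_2k$, where $c_2$ is small. Consider one sample, and for the moment denote its error density by $f$. After the first step the observations have the form $Z=u+\sqrt v\,\delta$. Here $\theta=(u,v)$ depends only on the errors used in that step. Define
$$E_1=\{|u|\le1,\ v\le2\},\qquad E_2=E_1\cap\{v\ge1/2\}.$$
Chernoff's bound, applied to a mean of errors and to the lower tail of a mean of squares, gives $\mathbf P(E_1^c)\le Ce^{-2c_1k}$ for a suitable $c_1$. Rosenthal's inequality then gives $\mathbf P(E_2^c)\le Ck^{-r-1}$.

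We condition on $\theta$ and write $\mathbf E_\theta$. Extend $V_1,\dots,V_k$ to an infinite independent and identically distributed sequence, so that $W$ and $\hat g$ are defined for every $J$. We have $\mathbf E_\theta V_j=\theta$, and $\mathbf E_\theta|V_j|^2\le C$ on $E_1$.

*Moments of $W$.* For a finite measure $F$ on $\mathbb R^2$ set $\phi(\vartheta)=\int L_T(\theta'-\vartheta)F(d\theta')$. Then $\phi(\vartheta)=\int e^{i\xi\cdot\vartheta}\tilde\phi(\xi)d\xi$ with a bounded, compactly supported $\tilde\phi$, and
$$\int W\,dF=\int\prod_{j\le J}\big(1+2i\,\xi\cdot V_j/k\big)\,\tilde\phi(\xi)\,d\xi .$$
For independent copies $\zeta_j$ of $\zeta$ we have $\mathbf E\prod_{j\le J}(1+\zeta_j)=\exp(k\mathbf E\zeta/2)$. We apply this to one product and to two products, and expand the exponential. This yields $\mathbf E_\theta\int W\,dF=\phi(\theta)$ and
$$\mathbf E_\theta\Big(\int W\,dF\Big)^2=\sum_{n\ge0}\frac{(2/k)^n}{n!}\,\mathbf E_\theta\big((V_1\cdot\nabla)\cdots(V_n\cdot\nabla)\phi(\theta)\big)^2 .$$

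Let $h_T(a)=T(1+T|a|)^{-5}$ and $H_T(a,b)=h_T(a)h_T(b)$. Integration by parts in the Fourier representation of $L$ gives
$$|(V_1\cdot\nabla)\cdots(V_n\cdot\nabla)L_T|\le C(2T)^n|V_1|\cdots|V_n|\,H_T .$$
Hence on $E_1$
$$\mathbf E_\theta\Big(\int W\,dF\Big)^2\le Ce^{CT^2/k}\Big(\int H_T(\theta'-\theta)F(d\theta')\Big)^2 .\tag{4}$$
The variance consists of the terms with $n\ge1$, and derivatives of $L_T$ integrate to zero. So if $F$ has a density, also denoted by $F$, then
$$\mathbf{Var}_\theta\int W\,dF\le\frac{CT^2}k\,e^{CT^2/k}\Big(\int H_T(\theta'-\theta)|F(\theta')-F(\theta)|\,d\theta'\Big)^2 .\tag{5}$$

*Bias.* Integrating out $Z_j$ gives $\mathbf E_\theta\{\hat g(x)\mid W\}=\int W(\theta')F_x(\theta')d\theta'$, where
$$F_x(u',v')=\mathbb 1_{[1/4,4]}(v')\sqrt{v'/v}\;f\Big(\frac{u'-u+x\sqrt{v'}}{\sqrt v}\Big).$$
As a function of $x$ this is a density or zero. Therefore $\|\mathbf E_\theta\hat g\|_1\le\|L\|_1$.

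On $E_2$ we have $F_x(\theta)=f(x)$. By (A2) and (A3), on the disc $|\theta'-\theta|<1/4$ the derivatives of $F_x$ up to order $q$ are bounded by $Ce^{-c|x|}$. The same bound holds for the $\beta$-Hölder constants of the derivatives of order $q$. Thus the Taylor polynomial of degree $q$ at $\theta$ approximates $F_\cdot(\theta')$ in $L_1(dx)$ up to $C|\theta'-\theta|^r$. This extends to all $\theta'$, because $\|F_\cdot(\theta')\|_1\le1$. Since $L$ has integral one and all its other moments vanish,
$$\|\mathbf E_\theta\hat g-f\|_1\le CT^{-r}\quad\text{on }E_2 .$$
Together with $\mathbf P(E_2^c)\le CT^{-r}$ this implies
$$\mathbf E\|\mathbb 1_{E_1}\mathbf E_\theta\hat g-f\|_1\le CT^{-r}.\tag{6}$$

*Variance.* For $v'\in[1/4,4]$ we have $\|h_T(a-\cdot\sqrt{v'})\|_*\le C\sqrt T(1+|a|)$. Apply (4) given $Z_j$, and then Minkowski's inequality. On $E_1$ it follows that each of the $k$ functions averaged in $\hat g$ has second moment at most $CTe^{CT^2/k}$ in the norm $\|\cdot\|_*$. In particular
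$$\mathbf E_\theta\|\hat g\|_*^2\le CTe^{CT^2/k}\quad\text{on }E_1 .\tag{7}$$
These $k$ functions are independent given $W$. So the variance given $W$ contributes at most $CTe^{CT^2/k}/k$.

On $E_2$ we also have
$$\|F_\cdot(\theta')-f\|_*\le C|\theta'-\theta|^{\min\{r,1\}}(1+|\theta'-\theta|).$$
By (5) and Minkowski's inequality, the variance of $\mathbf E_\theta\{\hat g\mid W\}$ contributes at most $CT^{2-2\min\{r,1\}}e^{CT^2/k}/k$. On $E_1\setminus E_2$, which has probability at most $C/k$, we use (7). Altogether
$$\mathbf E\big\{\mathbb 1_{E_1}\|\hat g-\mathbf E_\theta\hat g\|_*^2\big\}\le\frac Ck\,T^{2+2r_*-2r}e^{CT^2/k}.\tag{8}$$

*Truncation.* By (7), the Cauchy–Schwarz inequality and $\mathbf P\{J>k\}\le e^{-ck}$,
$$\mathbf E\|\tilde g-\mathbb 1_{E_1}\hat g\|_*\le e^{c_1k}\mathbf P(E_1^c)+\big(CTe^{CT^2/k-ck}\big)^{1/2}+CTe^{CT^2/k-c_1k}.\tag{9}$$
For small $c_2$ this is at most $Ce^{-ck}\le CT^{-r}$.

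*Choice of $T$.* We return to the $N$ independent samples. Since $\|\cdot\|_1\le\sqrt\pi\|\cdot\|_*$, the bounds (6), (8) and (9) give, with $t=T^2/l$,
$$\mathbf E\|\hat f-f\|_1\le\eta+CT^{-r}\Big(1+\big(t^{1+r_*}e^{Ct}/N_*\big)^{1/2}\Big).$$
Take $t=c\min\{N_*^{1/(1+r_*)},\Lambda\}$ with $c$ small. Then $T\le c_2k$, because $\Lambda\le C_2l$. The bracket is bounded, as one sees by treating $N_*\le1$ and $N_*>1$ separately. Moreover
$$T\asymp\min\{(Nl)^{1/(2+2r_*)},\sqrt{l\Lambda}\},$$
so $T^{-r}\le C\psi(N,l)$. (For $r<1/2$ use $\Lambda\le CN$.) If this choice gives $T<1$, then $\psi(N,l)\ge c$ and any fixed density will do.

Finally, replacing $\hat f$ by its normalized positive part, or by a fixed density if that part vanishes, at most doubles the error. □

### 4.2 Proof of the lower bound in Theorem 1

In this subsection all constants depend only on $r$. We use densities $p=p_0(1+h)$ with the following properties, for $j\le q+1$ and some $\epsilon\le T^{-r}$:

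- $p_0$ is an even density with variance at least one, and $|p_0^{(j)}(y)|\le Ce^{-2|y|}$;
- $h$ is odd, $|h|\le\epsilon$ and $|h^{(j)}|\le C\epsilon T^j$;
- the mean of $p$ is $O(\epsilon T^{-2})$.

Then $p$ and $p_0$ have the same second moment. For $T\ge T_0$ the standardized version of $p$ belongs to $\mathcal F$. To check (A3), distinguish $|y-z|\le1/T$ from $|y-z|>1/T$. Since $\int(1+|y|)|p'|\le CT$, standardization changes the $L_1$-distance of two such densities with the same $p_0$ by $O(\epsilon/T)$. We may therefore work with the unstandardized densities.

Shift the samples by independent variables which are uniform on $[-A,A]$. As $A\to\infty$, the first observation of each sample can be replaced by an independent uniform variable, with an error tending to zero in total variation. So it suffices to bound the Bayes risk of estimates based on the differences within the samples.

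**A hidden phase.** The following construction is a quantitative version of the band-limited counterexamples for higher-order correlations (cf. Jaming and Kolountzakis 2003). Let
$$u(t)=e^{-2\cosh t},\qquad G(y)=c\int u(t)e^{ity}dt,\qquad p_0=G^2,$$
with $c$ chosen such that $\int p_0=1$. The function $G$ is entire and decays rapidly on horizontal strips. Moving the path of integration to $\operatorname{Im}t=\pm1$ gives $|G^{(j)}(y)|\le Ce^{-|y|}$. The variance of $p_0$ is $\int u'^2/\int u^2=\int u^2\cosh/\int u^2>1$. Put
$$p_\pm(y)=p_0(y)(1\pm\epsilon\sin Ty),\qquad\epsilon=T^{-r}.$$
Their means are $O(\epsilon T^{-2})$ by partial integration, and $\|p_+-p_-\|_1\asymp\epsilon$.

For $b>0$ let $\mathcal M(b)=\int u^2e^{-2bt}dt/\int u^2$. By symmetry for $b\le1$, and by $2b|t|-e^{|t|}\le2b\log(2b)$ for $b>1$, we have $\log\mathcal M(b)\le Cb\log(1+b)$. Furthermore
$$u(t-\omega/2)u(t+\omega/2)=e^{-4\cosh t\cosh(\omega/2)}\le u(t)^2e^{-\omega^2/2}.$$
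Hence Plancherel's theorem implies
$$\Big|\int|p_0(y+ib)|e^{i\omega y}dy\Big|\le\mathcal M(b)e^{-\omega^2/2}\qquad(\omega\in\mathbb R).\tag{10}$$

For $y=(0,y_2,\dots,y_l)$ write
$$\prod_{j\le l}(1+\epsilon\sin(Ty_j+s))=\sum_na_n(y)e^{ins}.$$
The left-hand side is nonnegative, so $|a_n|\le a_0$. Under $p_\pm$ the differences have the density
$$q_\pm(y)=\sum_n(\pm1)^na_n(y)\int e^{inTx}\prod_jp_0(y_j+x)\,dx .$$
Moving the path of integration to $\operatorname{Im}x=\pm b$ yields
$$|q_+(y)-q_-(y)|\le\frac4{e^{Tb}-1}\int a_0(y)\prod_j|p_0(y_j+x+ib)|\,dx .$$
For every real $x$, the number $a_0(y)$ is the average over $s$ of $\prod_j(1+\epsilon\sin(T(y_j+x)+s))$. For fixed $s$ the integral over $(x,y)$ then factorizes, and (10) gives
$$\|q_+-q_-\|_1\le\frac4{e^{Tb}-1}\,\mathcal M(b)^l\big(1+e^{-T^2/2}\big)^l .$$

Given $\lambda\ge1$, set $z=\sqrt{\lambda/l}$, $b=z(1+z)$ and $T=C_3\tau(l,\lambda)$. Then
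$$b\,\tau(l,\lambda)\ge\lambda,\qquad l\log\mathcal M(b)\le Cb\,\tau(l,\lambda),\qquad\tau(l,\lambda)\ge\sqrt l/2 .$$
For large $C_3$ we obtain
$$\|q_+-q_-\|_1\le e^{-\lambda},\qquad\|p_+-p_-\|_1\asymp\tau(l,\lambda)^{-r}.\tag{11}$$
For $\lambda=\log(2+N)$ the two $N$-fold products have total variation distance at most $1/2$. The Bayes risk is therefore at least
$$c\,\tau(l,\log(2+N))^{-r}.\tag{12}$$

**Many hypotheses.** Let $T\ge T_0$ be an integer, $p_0=\varphi$ and $\epsilon=c_3T^{-r}$. The function $w(y)=(\sin\pi y)^2/(\pi y)^2$ satisfies $\sum_{j\in\mathbb Z}w(y-j)=1$. For $s\in\{-1,1\}^T$ set
$$h_s(y)=\epsilon\sin(8\pi Ty)\sum_{1\le|j|\le T}s_{|j|}\,w(Ty-j).$$
Then $h_s$ is odd, $|h_s|\le\epsilon$ and $\int h_s^2\le2\epsilon^2$. Its spectrum lies in $6\pi T\le|\omega|\le10\pi T$. Bernstein's inequality gives the required bounds on the derivatives, and Plancherel's theorem gives the bound on the mean.

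Since $w\ge0.8$ on $[-1/4,1/4]$, each coordinate with $s_j\ne s_j'$ contributes at least $c\epsilon/T$ to $\|\varphi h_s-\varphi h_{s'}\|_1$. The Varshamov–Gilbert bound provides at least $2^{T/8}$ densities with mutual distances of order $\epsilon$. Let $\mathrm{KL}$ be the largest Kullback–Leibler divergence between the law of the differences of one sample under $\varphi(1+h_s)$ and under $\varphi$. By Fano's lemma the Bayes risk is at least $c\epsilon$, provided that $N\cdot\mathrm{KL}\le T/32$.

Clearly $\mathrm{KL}\le l\epsilon^2$. Taking $T=\lceil T_0(Nl)^{1/(2r+1)}\rceil$ and $c_3$ small gives the lower bound $c(Nl)^{-r/(2r+1)}$. Together with (12), this proves the assertion for $r\le1$.

Now let $r>1$. If $N_*\ge l^{r-1}$, then $\log(2+N)\le C\Lambda$, and (12) suffices. Otherwise we need a better bound on $\mathrm{KL}$.

Assume $l\epsilon^2\le1$. Under $\varphi$, the likelihood ratio of the differences is the conditional expectation of $\prod_j(1+h_s(\delta_j))$ given the residuals $e_j=\delta_j-\bar\delta$. The terms of degree at least two in this product have total second moment at most $(l\epsilon^2)^2$.

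The linear term has conditional expectation $\sum_j\tilde h(e_j)$, where $\tilde h$ is the convolution of $h_s$ with $\mathcal N(0,1/l)$. By Plancherel's theorem, $\mathbf E\tilde h(e_1)^2\le2\epsilon^2e^{-T^2/l}$. The $e_j$ are jointly normal with correlations $-1/(l-1)$. Gebelein's inequality, which bounds the correlation of functions of two jointly normal variables by the modulus of their own correlation, gives
$$\mathbf E\Big(\sum_j\tilde h(e_j)\Big)^2\le2l\,\mathbf E\tilde h(e_1)^2 .$$
Bounding $\mathrm{KL}$ by the $\chi^2$-divergence, we get
$$\mathrm{KL}\le Cl\epsilon^2\big(e^{-T^2/l}+l\epsilon^2\big).$$

Take $T=\lceil T_0\sqrt{l\Lambda}\rceil\ge\sqrt l$. Then
$$Nl\epsilon^2\le c_3^2N_*T,\qquad e^{-T^2/l}\le1/N_*,\qquad l\epsilon^2\le l^{1-r}\le\min\{1,1/N_*\}.$$
Hence $N\cdot\mathrm{KL}\le Cc_3^2T\le T/32$. Since $\Lambda\le Cl$ in the present case, we have $T\asymp\tau(l,\Lambda)$. The proof is complete. □

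For later use we record what has been shown for $r\notin(1/2,1]$:

$(*)$ *There is a finite set $\mathcal F_0\subset\mathcal F$ of $L_1$-diameter at most $C\psi(N,l)$ such that the uniform prior on $\mathcal F_0$, with suitable random locations and scales, has Bayes risk at least $c\,\psi(N,l)$.*

### 4.3 Proof of Theorem 2

The lower bound follows from (11). For the upper bound fix $f,g\in\mathcal F$ with $\Delta_l(f,g)\le\Delta=e^{-\lambda}$.

We use Mellin transforms and analytic continuation. Both are familiar from the characterization literature, and continuation is also the tool of Gassiat et al. (2022) in deconvolution with unknown noise. The main task here is to gain the factor $l$ in the resolution.

Let $m(z)=\mathbf E|\delta_1-\delta_2|^z$. A subscript $f$ or $g$ indicates the underlying density. The function $m$ is analytic for $\operatorname{Re}z>-1$, and $c\le m(x)\le e^{C(1+x)^2}$ for $x\ge0$.

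**Lemma 1** *For all integers $p\ge0$,*
$$|m_f(p)-m_g(p)|+|\mathbf E_f\delta^p-\mathbf E_g\delta^p|\le\Delta^ce^{C(1+p)^3}.$$

*Proof* Let $D=\delta_1-\delta_2$, $D'=\delta_4-\delta_5$ and $\rho=|D|+|\delta_3-\delta_1|$. Let $a$ be an invariant function of $(\delta_1,\delta_2,\delta_3)$ with $|a|\le1$. Put
$$A(z)=\mathbf E\rho^za,\qquad U(z)=\mathbf E\delta_3\rho^za,\qquad m_1(z)=\mathbf E\delta_1|D|^z .$$
For $\operatorname{Re}z=-1/2$, independence and $\mathbf E\delta_3=0$ give
$$\begin{aligned}
I_1&=\mathbf E|D|^z|D'|^{-z}=m(z)m(-z),\\
I_2&=\mathbf E\rho^za|D'|^{-z}=A(z)m(-z),\\
I_3&=\mathbf E|D|^z|D'|^{-z-1}(\delta_4-\delta_3)=m(z)m_1(-z-1),\\
I_4&=\mathbf E\rho^za|D'|^{-z-1}(\delta_3-\delta_4)=U(z)m(-z-1)-A(z)m_1(-z-1),\\
I_5&=\mathbf E|D|^{z+1}|D'|^{-z-1}=m(z+1)m(-z-1).
\end{aligned}$$
The five integrands are invariant. They have bounded moments of order $3/2$, because the densities are bounded and have exponential tails. By Hölder's inequality, the values of each $I_j$ under $f$ and $g$ differ by at most $C\Delta^{1/3}$.

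With $\Pi(z)=m(z)m(-z)m(-z-1)$ we have
$$I_1I_4+I_2I_3=\Pi(z)U(z),\qquad I_1I_5=\Pi(z)m(z+1).$$
On the line $\operatorname{Re}z=-1/2$ we have $-z-1=\bar z$, and therefore $|\Pi(z)|=|m(z)^2m(z+1)|$. It follows that
$$\Phi(z)=m_f(z)^2m_f(z+1)\,m_g(z)^2m_g(z+1)\big[U_f(z)m_g(z+1)-U_g(z)m_f(z+1)\big]$$
is bounded by $C\Delta^{1/3}$ on this line. For $x\ge0$ it is analytic and bounded by $e^{C(1+x)^2}$ on the strip $-1/2\le\operatorname{Re}z\le2x+1/2$. Hadamard's three-lines theorem and the lower bound on $m$ yield
$$\Big|\frac{U_f(x)}{m_f(x+1)}-\frac{U_g(x)}{m_g(x+1)}\Big|\le\Delta^{1/6}e^{C(1+x)^2}.\tag{13}$$

Choose $a$ such that $\rho^{x+1}a=|D|^x(\delta_3-\delta_1)$. Then $U(x+1)=m(x)$ by (A1). So (13) at the point $x+1$ implies
$$\Big|\frac{m_f(x+2)}{m_f(x)}-\frac{m_g(x+2)}{m_g(x)}\Big|\le\Delta^{1/6}e^{C(1+x)^2}.\tag{14}$$

For $x\in[0,1/2]$ the two values of $m(x)m(-x)$ differ by at most $C\Delta^{1/3}$, as for $I_1$. By (14), the function
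$$\Theta(z)=m_f(z+2)m_f(-z)-m_g(z+2)m_g(-z)$$
is thus bounded by $C\Delta^{1/6}$ on $[0,1/2]$. It is analytic and bounded by $C$ for $-2<\operatorname{Re}z<3/4$. The two-constants theorem (cf. Ransford 1995) gives
$$|m_f(1)^2-m_g(1)^2|=|\Theta(-1)|\le C\Delta^c .$$
Starting from $m(0)=1$ and $m(1)$, induction with (14) proves the bound for $m(p)$.

Finally choose $\rho^pa=(\delta_3-\delta_1)^p$. Then
$$U(p)=\mathbf E\delta^{p+1}+\sum_{j=1}^p\binom pj(-1)^j\,\mathbf E\delta^j\,\mathbf E\delta^{p+1-j},$$
and $|U_f(p)-U_g(p)|\le\Delta^ce^{C(1+p)^3}$ by (13). In this recursion for the moments, step $p$ multiplies the earlier errors by at most $e^{C(1+p)^2}$. The assertion follows. □

**Lemma 2** *Let $c_0>0$ and $C_0\ge1$, and let $k,n$ be positive integers. Let $\nu$ be a signed measure on $\mathbb R$ with*
$$\int e^{c_0k|y|}d|\nu|\le C_0^k,\qquad\Big|\int y^pd\nu\Big|\le e^{-kn}\quad(p=0,\dots,kn).$$
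*If $n\ge C$, then $|\int e^{i\omega y}d\nu|\le e^{-k\sqrt n}$ for all real $|\omega|\le ck\log n$. Here $c,C$ depend only on $c_0,C_0$.*

*Proof* The function $G(z)=C_0^{-k}\int e^{ic_0kzy}d\nu$ is analytic and bounded by one for $|\operatorname{Im}z|<1$. In particular, its Taylor coefficients at zero are bounded by one. For $|z|\le1/3$ we get
$$|G(z)|\le e^{-kn+c_0k/3}+3^{-kn}\le e^{-kn/2}.$$
Suppose that $|G|\le t\le1$ on a disc of radius $1/3$ with real center. The three-circles theorem gives $|G|\le t^{1/3}$ on the concentric disc of radius $2/3$. So we can move the center by $1/3$. After $\lfloor\frac14\log_3n\rfloor$ such steps we obtain $|G(x)|\le\exp(-kn^{3/4}/2)$ for all real $|x|\le\frac1{12}\log_3n$. □

We now prove the upper bound of Theorem 2. First assume $l\ge l_0$, where the constant $l_0$ is fixed below. Set $k=\lfloor(l-1)/5\rfloor$ and $n=\lfloor c(\lambda/l)^{1/3}\rfloor$ with $c$ small. By increasing $C_1$ we can make $n$ as large as needed.

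Split the sample into $\delta_0$, variables $\delta_j,\delta_j',\delta_j''$ for $j=1,\dots,k$, and $k$ further pairs with differences $D_j$. Define
$$S=\frac1k\sum_{j=1}^k\delta_j,\quad R=\frac1k\sum_{j=1}^k|\delta_j-\delta_j'|,\quad Z=\frac{\delta_0-S}R,\quad\rho=R+\frac1k\sum_{j=1}^k|S-\delta_j''| .$$
The statistic $Z$ is invariant, and $\delta_0=S+RZ$. With $c_0=\gamma/6$ we have
$$\mathbf Ee^{c_0k(|S|+\rho)}\le C^k,\qquad\text{hence}\qquad\mathbf E\rho^p\le e^{Ckn^2}\quad(0\le p\le2kn).\tag{15}$$

*Step 1: recovering the scale.* Let $a$ be an invariant function of $\delta_0$ and the $\delta_j,\delta_j',\delta_j''$, with $|a|\le1$. We claim that
$$|\mathbf E_f\rho^pa-\mathbf E_g\rho^pa|\le\Delta^ce^{Ckn^3}\qquad(p=0,\dots,kn).\tag{16}$$
This is clear for $p=0$. Otherwise write $p=n_1+\dots+n_k$ with integers $0\le n_j\le n$, and set
$$A(z)=\mathbf E\rho^za,\qquad Q(z)=\mathbf E\prod_j|D_j|^{n_jz/p}=\prod_jm(n_jz/p).$$
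For imaginary $z$ we have $Q(-z)=\overline{Q(z)}$. Moreover, $A(z)Q(-z)$ and $Q(z)Q(-z)$ are then expectations of invariant statistics of modulus at most one. Hence
$$\Phi=(A_fQ_g-A_gQ_f)Q_fQ_g$$
is bounded by $2\Delta$ on the imaginary axis. By (15) it is bounded by $e^{Ckn^2}$ for $0\le\operatorname{Re}z\le2p$. The three-lines theorem gives $|\Phi(p)|\le\Delta^{1/2}e^{Ckn^2}$. We have $Q(p)\ge c^k$, and $|Q_f(p)-Q_g(p)|\le\Delta^ce^{Ckn^3}$ by Lemma 1. This proves (16).

*Step 2: recovering the location.* We claim that for all measurable $b$ with $|b|\le1$ and all integers $s,t\ge0$ with $s+t\le kn$,
$$|\mathbf E_fb(Z)S^sR^t-\mathbf E_gb(Z)S^sR^t|\le\Delta^ce^{Ckn^3}.\tag{17}$$
Define the Appell polynomials of the error distribution recursively by
$$\pi_p(x)=x^p-\sum_{j<p}\binom pj\mathbf E(-\delta)^{p-j}\,\pi_j(x).$$
They satisfy $\mathbf E\pi_p(x-\delta)=x^p$. For $p\le n$, the coefficient vector of $\pi_p$ has $\ell_1$-norm at most $e^{Cn^3}$. By Lemma 1, the vectors for $f$ and $g$ differ by at most $\Delta^ce^{Cn^3}$ in this norm.

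Write $s=s_1+\dots+s_k$ with integers $0\le s_j\le n$. Integrating out the $\delta_j''$ shows that
$$\mathbf Eb(Z)S^sR^t=\mathbf E\,b(Z)R^t\prod_j\pi_{s_j}(S-\delta_j'').$$
Expand the right-hand side into monomials $b(Z)R^t\prod_j(S-\delta_j'')^{p_j}$ of degree $p=t+\sum p_j\le kn$. The coefficients have $\ell_1$-norm at most $e^{Ckn^3}$, and they differ under $f$ and $g$ by at most $\Delta^ce^{Ckn^3}$.

The numbers $x_j=|S-\delta_j''|/\rho$ sum to at most $k$, so $\prod x_j^{p_j}\le\prod e^{nx_j}\le e^{kn}$. Each monomial therefore equals $e^{kn}\rho^pa$, with $a$ as in Step 1. Now (15) and (16) imply (17).

*Step 3: passing to Fourier transforms.* For $B\ge1$ put $w_f(y)=\mathbf P_f\{|y-S|>BR\}$ and
$$u_B=f(1-w_f)-g(1-w_g).$$
This is the difference of the two densities of $\delta_0$ on the event $\{|Z|\le B\}$. On that event $\delta_0/B=S/B+RZ/B$ has modulus at most $|S|+R$.

Let $\nu$ be the corresponding difference of the laws of $\delta_0/B$. By (17) and the choice of $n$, its moments up to order $kn$ are bounded by $2^{kn}\Delta^ce^{Ckn^3}\le e^{-kn}$. By (15), Lemma 2 applies. So the Fourier transform of $u_B$ is bounded by $e^{-k\sqrt n}$ on $|\omega|\le T/B$, where
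$$T=ck\log n\asymp l\log(\lambda/l).$$
Let $K$ be a kernel whose Fourier transform is smooth, equals one near zero and vanishes outside $[-1,1]$. With $K_h=h^{-1}K(\cdot/h)$ and $h=B/T$ we obtain
$$\|K_h*u_B\|_\infty\le CTe^{-k\sqrt n}\le CT^{-r-1}.\tag{18}$$

*Step 4: removing the restriction on $Z$.* We claim that for $B\ge C_4(1+|y|)$
$$w_f(y)\le C/k^2,\qquad|w_f(y)-w_g(y)|\le C\|f-g\|_1/k.\tag{19}$$
Give each of the $2k$ variables $\delta_j,\delta_j'$ either of the densities $f,g$, and then fix one of them at an arbitrary value. One of the averages $S$ and $S'=k^{-1}\sum\delta_j'$ does not contain the fixed variable.

By fourth moment bounds, outside an event of probability $C/k^2$ this average has modulus at most one, and the $k-1$ unaffected pairs ensure $R\ge c$. Since $|S-S'|\le R$, we then have
$$|y-S|\le|y|+1+R\le BR .$$
This proves the first bound. Replacing $f$ by $g$ in one variable at a time proves the second.

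*Step 5: conclusion.* For integers $|j|\le1+(r/\gamma)\log T$ let $I_j=[j,j+1]$ and $I_j^+=[j-1,j+2]$. Take $B=C_4(3+|j|)$ and $h=B/T$. Then $h\le1$ if $C_1$ is large. By Taylor's formula, (A3) and the rapid decay of $K$,
$$\int_{I_j}\big(|f-K_h*f|+|g-K_h*g|\big)\le Ch^re^{-\gamma|j|}+Ch^{r+1}.$$
We have $f-g=u_B+(f-g)w_f+g(w_f-w_g)$ and $\int_{|y|>1}|K_h|\le Ch^{r+1}$. So (18) and (19) give
$$\int_{I_j}|K_h*(f-g)|\le Ch^{r+1}+\frac C{k^2}\int_{I_j^+}|f-g|+\frac Ck\|f-g\|_1\int_{I_j^+}g .$$
Sum both bounds over $j$. Outside the intervals $I_j$, the densities have mass at most $CT^{-r}$. Thus
$$\|f-g\|_1\le CT^{-r}+\frac Ck\|f-g\|_1 .$$
Choose $l_0$ such that $C/k\le1/2$ for $l\ge l_0$. This proves the theorem for these $l$.

For $5\le l<l_0$, Lemma 1 allows us to apply Lemma 2 directly, with $k=1$ and $d\nu=(f-g)dy$. Step 5 with $B=1$ and $w_f=w_g=0$ then gives $\|f-g\|_1\le C(\log n)^{-r}$. This suffices, since $l$ is bounded. □

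### 4.4 Proof of Theorem 3

Denote the minimum in the theorem by $\Psi$. By monotonicity, $\Psi\ge\psi(N,l)$.

*Upper bound.* Let $\varrho$ be the distance from $X$ to its $n$-th nearest neighbor among $X_1,\dots,X_N$. Define such a distance $\varrho_i$ for each of the $N+1$ points with respect to the others.

No point of $\mathbb R^d$ lies in more than $n$ of the open balls with radii $\varrho_i/2$ around these points. Otherwise the center of the largest of those balls would have $n$ neighbors at distance less than its $\varrho_i$. Comparing volumes gives $\sum\varrho_i^d\le Cn$. By exchangeability and Jensen's inequality,
$$\mathbf E\varrho^\alpha\le C(n/N)^{\alpha/d}.$$

Given the covariates, apply Proposition 1 to the samples at the $n$ nearest neighbors of $X$, with $\eta=M\varrho^\alpha$. If $l\ge\log(2+N)$, the minimizing $n$ gives the bound $C\Psi$.

If $l<\log(2+N)$, take $n=\lceil\sqrt N\rceil$ and $\kappa\le\alpha/(2d)$. Markov's inequality gives $\mathbf P\{\eta>n^{-\kappa}\}\le Cn^{-\kappa}$. So the risk is at most $C\psi(n,l)+Cn^{-\kappa}$. In this case
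$$\log(2+nl^{-r_*})\asymp\log(2+N),\qquad\psi(N,l)\ge(\log(2+N))^{-r}.$$
Hence the risk is at most $C\psi(N,l)\le C\Psi$.

*Lower bound.* If $\psi(N,l)>1$, then $\Psi\le2\psi(N,l)$ and Theorem 1 applies. Otherwise let $n\le N$ be the smallest positive integer with $\psi(n,l)\le\epsilon:=(n/N)^{\alpha/d}$. Then $\Psi\le2\epsilon$.

If $n\ge2$, minimality gives $\psi(n,l)\asymp\epsilon$, and we take the set $\mathcal F_0$ from $(*)$ for $n$ samples. If $n=1$, we let $\mathcal F_0$ consist of two members of $\mathcal F$ at a distance of order $\epsilon$. These exist because $\mathcal F$ is convex.

Let $s=\lceil(2N/n)^{1/d}\rceil$, and let $P_X$ be uniform on a grid of $s^d$ points $x_j$ with spacing $1/s$. Fix $f_0\in\mathcal F_0$, draw the $f_j$ independently and uniformly from $\mathcal F_0$, and set
$$f(\cdot,x)=f_0+\sum_j\big(1-2s\|x-x_j\|\big)_+(f_j-f_0).$$
The set $\mathcal F$ is convex and $\mathcal F_0$ has diameter at most $Cs^{-\alpha}$, with $C$ depending only on $r$. Hence (A4) holds for $M\ge M_0$.

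By Markov's inequality, a given grid point receives fewer than $n$ samples with probability at least $1/2$. The data at the other grid points are independent of $f_j$. On this event the Bayes risk at $x_j$ is at least $c\epsilon$. This follows from $(*)$ if $n\ge2$, and from the absence of data if $n=1$. Averaging over $j$ completes the proof. □
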